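# EVERY GAUSSIAN TEST OF FIT HAS A TWIN FOR UNKNOWN ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed design regression with errors of unknown distribution. The errors may be heteroscedastic, asymmetric martingale differences, and only their squares need to be uniformly integrable. We prove that the whole power function of an arbitrary test for Gaussian regression can be reproduced in this model, at the cost of a factor $1+o(1)$ in the noise level. Hence Gaussian separation rates, sharp constants and adaptation results remain valid for arbitrary null and alternative sets. The regression function must have quartic variation at most $(\log n)^{-\kappa}$ along the design, with $\kappa>3$, and the result is false for $\kappa=3$. For Hölder classes in dimension $d$ the exact condition is $s>d/4$, whereas a comparison in Le Cam's sense is impossible for $s<d/2$.

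**AMS Subject Classification.** 62G10; Secondary 62B15, 62G20.

**Keywords and phrases:** linear hypothesis, unknown error distribution, power function, comparison of experiments, quartic variation.

## 1. Introduction

Let the observations follow the model
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$
with a deterministic design and centered errors. We wish to test a hypothesis about $f$, for instance linearity, against a nonparametric alternative.

For Gaussian noise of known level this problem has a very detailed theory. Ingster (1993) found the optimal separation rates. Ermakov (1990) and Lepski and Tsybakov (2000) found sharp constants, and Spokoiny (1996) determined the cost of adaptation. Qualitative hypotheses are treated by Dümbgen and Spokoiny (2001).

In applications the error distribution is unknown, and one has to ask how much of this theory survives. Spokoiny (1999) studied the question for an adaptive Haar test of linearity. He removed the diagonal terms from the quadratic forms involved and replaced the errors by normal ones, one at a time. This justifies Gaussian critical values for i.i.d. errors with six moments. Heteroscedastic errors were treated by Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002, 2005), and sup-norm alternatives under symmetric errors by Rohde (2008). Each of these results concerns a particular statistic and a particular kind of alternative. The invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010) covers many more statistics, but it requires a multilinear form with small influences. A general test has no such structure, and its level can be destroyed by a change of the error law.

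The usual way to transfer all procedures at once is asymptotic equivalence, see Brown and Low (1996) and Reiß (2008). Grama and Nussbaum (2002) established it for (1.1) with a known regular error density and smoothness $s>1/2$. Cai and Zhou (2009) obtained a Gaussian approximation for local medians under an unknown symmetric error law. Lou, Bresler and Pananjady (2024) constructed reductions from several specific error laws. In another direction, Krzakala, Xu and Zdeborová (2016) and Kunisky (2024) showed that certain information measures for weak signals depend on a known channel only through its Fisher information.

The aim of this paper is to answer the question for all tests and all error laws simultaneously. Given any test for the Gaussian model, we show that there is another test, its *twin*, with asymptotically the same rejection probability. The approximation is uniform over the error laws and over all $f$ satisfying, after removal of the linear trend,
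$$\sum_{i=1}^{n-1}\bigl(f(X_{i+1})-f(X_i)\bigr)^4\le \sigma^4(\log n)^{-\kappa},\qquad \kappa>3 .$$
The statement involves no hypothesis, no distance and no form of the statistic. It extends to statistics with countably many values, and so it also transfers limit laws of estimators. The exponent $3$ cannot be improved. The theorem covers the Hölder range $1/4<s<1/2$, where we show that no transformation can make the data approximately Gaussian. For rough signals of small amplitude we prove that binary regression takes the place of the Gaussian model.

These are results on attainable power. The twin is a solution of a system of linear inequalities, and we do not claim that it is easy to compute.

Section 2 describes the conditions and the procedure. The results are stated in Section 3 and proved in Section 4. The Appendix contains the main tool, a comparison of Gaussian and arbitrary errors on one short block of observations.

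## 2. Testing procedure

### 2.1. Preliminaries

We identify $f$ with the vector $(f_i)=(f(X_i))\in\mathbb R^n$. The Euclidean norm is $|\cdot|$. The symbols $Z,Z',Z''$ denote standard normal vectors, independent of each other and of everything else.

Fix a sequence $\tau_u\to0$, $u=1,2,\dots$. Let $\mathcal P_n(\sigma,\tau)$ be the set of laws of $\xi=(\xi_1,\dots,\xi_n)$ that satisfy the following condition.

**(E)** For all $i$ and $u$, with $\mathbf E_i$ denoting expectation given $\xi_1,\dots,\xi_{i-1}$,
$$\mathbf E_i\xi_i=0,\qquad \mathbf E_i\xi_i^2\le\sigma^2,\qquad \mathbf E_i\,\xi_i^2\mathbf 1(|\xi_i|>\sigma u)\le\sigma^2\tau_u .$$

Any fixed i.i.d. law with mean zero and variance at most $\sigma^2$ is admitted by a suitable $\tau$. If (E) holds for a larger filtration, then it holds as stated, by the tower property. In particular the class is closed under mixing.

The linear model under test is a subspace $\mathcal L\subset\mathbb R^n$ of dimension $p=p_n$, with orthogonal projector $\Pi=(\pi_{ij})$. The choice $\mathcal L=\{0\}$ is allowed. We assume

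**(D)** $\quad p^2(\log n)^4\sum_{i=1}^n\pi_{ii}^2\to0$.

For $\mathcal L=\{a+bx\}$ this holds for every design in $[0,1]$ whose empirical variance is bounded away from zero, since then $\pi_{ii}=O(1/n)$.

Define the quartic variation and the class of regression functions by
$$V(f)=\sum_{i}(f_{i+1}-f_i)^4,\qquad \mathcal F_n(\kappa,\sigma)=\{f:\ V(f-\Pi f)\le\sigma^4(\log n)^{-\kappa}\}.$$
Suppose that the design just mentioned is ordered and has gaps at most $n^{-\gamma}$ for some $\gamma>0$. On a Hölder ball of order $s\in(1/4,1]$ we then have $V(f-\Pi f)=O(n^{-\gamma(4s-1)})$. For large $n$ the class therefore contains this ball, with arbitrary linear trends added.

### 2.2. The twin of a test

A *rule* is a possibly randomized statistic with values in $\{0,1,2,\dots\}$. A test is a rule with values $0$ and $1$, where $1$ means rejection.

**Definition.** A rule $T^*$ is an *$\varepsilon$-twin* of a rule $T$ on a set $\mathcal F\subset\mathbb R^n$ if
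$$\bigl|\mathbf P\{T^*(f+\xi)=a\}-\mathbf P\{T(f+(1+\varepsilon)\sigma Z)=a\}\bigr|\le\varepsilon \tag{2.1}$$
for all values $a$, all $f\in\mathcal F$ and all error laws in $\mathcal P_n(\sigma,\tau)$.

If $T$ is a test, then the test $\mathbf 1(T^*=1)$ is also an $\varepsilon$-twin of $T$.

The construction is as follows. Put $Y'=Y+\sqrt\varepsilon\,\sigma Z''$. Choose measurable functions $t_a\ge0$ on $\mathbb R^n$ with $\sum_at_a\le1$ such that
$$\bigl|\mathbf E\,t_a(Y')-\mathbf P\{T(f+(1+\varepsilon)\sigma Z)=a\}\bigr|\le\varepsilon/2 \tag{2.2}$$
for all $a$, $f$ and error laws. Report $a$ with probability $t_a(Y')$, and spread the remaining probability evenly over $\lceil2/\varepsilon\rceil$ values. This rule satisfies (2.1). The problem is to show that (2.2) has a solution.

### 2.3. Estimation of $\sigma^2$

When the errors have a common unknown variance, we apply the estimator of Rice (1984) to the residuals $\hat e=Y-\Pi Y$:
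$$\hat\sigma^2=\frac1{2(n-1)}\sum_{i=1}^{n-1}(\hat e_{i+1}-\hat e_i)^2 .$$
We then use the twin built for the noise level $\sigma_+(\hat\sigma)$, where
$$\sigma_+(x)=\exp\bigl(\eta\lceil\eta^{-1}\log x+\omega\rceil\bigr),\qquad \sigma_+(0)=1. \tag{2.3}$$
Here $\eta>0$ is small and $\omega$ is an independent uniform variable on $[0,1]$. The random rounding makes the selected level almost independent of the data.

## 3. Main results

### 3.1. Behavior under the null and under the alternative

**Theorem 3.1.** *Let $\kappa>3$ and let (D) hold. For every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and $\sigma>0$, every rule has an $\varepsilon$-twin on $\mathcal F_n(\kappa,\sigma)$. The number $n_0$ depends only on $\varepsilon,\kappa,\tau$ and the sequence of linear models.*

Since $n_0$ does not depend on the rule, the theorem holds with a single sequence $\varepsilon_n\to0$ in place of $\varepsilon$. We fix such a sequence.

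Let $\mathcal F_0$ and $\mathcal F_1$ be a null set and an alternative set. Among tests of level $\alpha$ on $\mathcal F_0$, consider the smallest attainable maximal error probability of the second kind on $\mathcal F_1$. Denote it by $\beta_G(\alpha,\nu)$ when the errors are $\nu Z$. Denote it by $\beta(\alpha,\sigma)$ when both error probabilities are also maximized over $\mathcal P_n(\sigma,\tau)$.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, let $\tau$ admit the errors $\sigma Z$. For large $n$, all $\alpha\in(0,1)$ and all sets $\mathcal F_0,\mathcal F_1\subset\mathcal F_n(\kappa,\sigma)$,*
$$\beta_G(\alpha,\sigma)\le\beta(\alpha,\sigma)\le\beta_G\bigl(\alpha,(1+\varepsilon_n)\sigma\bigr)+2\varepsilon_n/\alpha .$$

The first inequality is immediate. For the second, take the twin of a Gaussian test of level $\alpha$ and multiply its rejection probability by $\alpha/(\alpha+\varepsilon_n)$.

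**Remark 3.1.** Multiplying the noise level by $1+\varepsilon_n$ is the same as shrinking both sets by that factor. Thus the corollary transfers sharp separation constants and limiting power, as well as rates. Adaptive testing is included, because $\mathcal F_1$ may be a union of smoothness classes with different separation radii. The null may be $\mathcal L$, or a nonparametric set such as the monotone or the convex members of the class. Theorem 3.1 also retains the power of a given test against each directional alternative.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, let $\hat\vartheta_n$ estimate a functional $\vartheta_n(f)\in\mathbb R^m$, with $m$ fixed, and let $r_n>0$. There is an estimator $\vartheta_n^*$ with the following property. Whenever $f_n\in\mathcal F_n(\kappa,\sigma)$ and*
$$r_n^{-1}\bigl(\hat\vartheta_n(f_n+(1+\varepsilon_n)\sigma Z)-\vartheta_n(f_n)\bigr)$$
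*has a limit law, the variable $r_n^{-1}(\vartheta^*_n(f_n+\xi)-\vartheta_n(f_n))$ has the same limit law, for any sequence of error laws in $\mathcal P_n(\sigma,\tau)$.*

Indeed, round $\hat\vartheta_n$ to a lattice of mesh $r_n\varepsilon_n^{1/(2m)}$ and take the twin. A ball of radius $O(r_n)$ contains $O(\varepsilon_n^{-1/2})$ lattice points. On such a ball the two laws differ by a measure of total variation $O(\varepsilon_n^{1/2})$, and the claim follows by tightness.

### 3.2. Unknown variance

**Theorem 3.2.** *Let $\kappa>3$, let (D) hold, and let $\varepsilon\in(0,1)$. For all large $n$ and every family of tests $(\phi_\nu)_{\nu>0}$ there is one test $\phi^*$ such that*
$$\inf_\nu\mathbf P\{\phi_\nu(f+\nu Z)=1\}-\varepsilon\le\mathbf P\{\phi^*(f+\xi)=1\}\le\sup_\nu\mathbf P\{\phi_\nu(f+\nu Z)=1\}+\varepsilon ,$$
*where $\nu$ ranges over $[\sigma,(1+\varepsilon)\sigma]$. This holds simultaneously for all $\sigma>0$, all $f\in\mathcal F_n(\kappa,\sigma)$ and all laws in $\mathcal P_n(\sigma,\tau)$ with $\mathbf E_i\xi_i^2=\sigma^2$ for every $i$.*

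Taking $\phi_\nu$ to be minimax at the noise level $\nu$, we see that the Gaussian minimax power is attained without knowledge of either the variance or the error law.

### 3.3. Smooth functions and the limits of the result

Let $\mathcal H_d(s,C_0)$ be the ball of radius $C_0$ in the usual Hölder space of order $s$ on $[0,1]^d$. When it is used, the design is the regular grid with $n^{1/d}$ points on each side.

**Theorem 3.3.** *Let $s>d/4$, and restrict $\mathcal P_n(\sigma,\tau)$ to independent errors. For every $\varepsilon>0$ and all $n\ge n_0(\varepsilon,s,d,C_0/\sigma,\tau)$, every rule has an $\varepsilon$-twin on $\mathcal H_d(s,C_0)$.*

The next result shows that both smoothness conditions are sharp. It also shows that our theorems do not follow from asymptotic equivalence.

**Theorem 3.4.** *Let $\sigma=1$, $\mathcal L=\{0\}$ and $\tau_1=\tau_2=1$. The following statements hold already for independent errors bounded by $3$.*

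*(i) For every $c_0>0$ there are $\varepsilon_0>0$ and sets $\mathcal F_1\subset\{V(f)\le c_0(\log n)^{-3}\}$ with the following property. The hypothesis $f=0$ can be tested consistently against $\mathcal F_1$ in Gaussian noise of any level $\nu\le1+\varepsilon_0$, but under unknown errors the minimax sum of the error probabilities tends to $1$.*

*(ii) The conclusion of Theorem 3.3 fails for $s=d/4$ and every $C_0>0$, even for tests and i.i.d. errors.*

*(iii) Let $s<d/2$ and $\nu\in[1,3/2]$. For any sequence of randomized maps $M_n$, the total variation distance between $M_n(f+\xi)$ and $f+\nu Z$, maximized over $f\in\mathcal H_d(s,C_0)$ and the error laws, tends to $1$.*

For signals of small amplitude, the attainable power functions can be described with no smoothness at all.

**Theorem 3.5.** *For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,\tau)\in(0,1)$ with the following property. For every $n$ and every rule $T$ on $\{-1,1\}^n$ there is a rule $T^*$ such that*
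$$|\mathbf P\{T^*(f+\xi)=a\}-\mathbf P\{T(\tilde Y)=a\}|\le\varepsilon$$
*for all $a$, all laws in $\mathcal P_n(\sigma,\tau)$ and all $f$ with $\max_i|f_i|\le\delta\sigma$. Here the $\tilde Y_i$ are independent signs with means $f_i/((1+\varepsilon)\sigma)$.*

Conversely, independent observations with values $\pm\sigma$ and means $f_i$ satisfy (E) when $\tau_1=1$. So binary regression is asymptotically the least favourable model for such signals.

## 4. Proofs

We first reduce the existence of a twin to an inequality between Bayes values. We then prove this inequality by replacing the Gaussian observations block by block.

### 4.1. Reduction to a comparison of posterior means

Call a function $h:\mathbb R^K\to\mathbb R$ *$c$-regular* if
$$|h(0)|+|\nabla h(0)|\le c,\qquad c^{-1}I\le\nabla^2h\le cI,$$
and $\nabla^2h$ is $c$-Lipschitz in the operator norm. No constant below depends on $K$. For a random vector $S\in\mathbb R^K$ with $|S|\le1$ and an observation $W$, put
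$$J(S\mid W)=\mathbf E\,h\bigl(\mathbf E[S\mid W]\bigr).$$
By Jensen's inequality, additional observations do not decrease $J$. By convexity,
$$J(S\mid W)=\sup_{|g|\le1}\mathbf E\bigl[h(g(W))+\langle\nabla h(g(W)),S-g(W)\rangle\bigr].$$
The integrand is bounded in terms of $c$. Consequently,
$$|J(S\mid W)-J(S\mid W')|\le C\,d_{TV}\bigl((S,W),(S,W')\bigr). \tag{4.1}$$

A random triple $(S,f,\xi)$ is *$(\sigma,\tau)$-admissible* if $|S|\le1$ and the conditional law of $\xi$ given $(S,f)$ satisfies (E).

By rescaling we assume $(1+\varepsilon)\sigma=1$. Let $G$ denote the reference data, which are $f+Z$, or $\tilde Y$ in the case of Theorem 3.5. The next lemma is a version of the classical duality in the comparison of experiments, see Torgersen (1991).

**Lemma 4.1.** *There are $c$, $\sigma'<1$ and $\tau'_u\to0$, depending only on $\varepsilon$ and $\tau$, with the following property. Suppose that*
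$$J(S\mid G)\le J(S\mid f+\xi)+\varepsilon/8 \tag{4.2}$$
*for all $c$-regular $h$ and all $(\sigma',\tau')$-admissible triples with $f\in\mathcal F$. Then the system (2.2), with reference data $G$, is solvable for every rule $T$.*

*Proof.* The errors of $Y'$ satisfy (E) with $\sigma'^2=(1+\varepsilon)\sigma^2<1$ and some $\tau'$. For the tail condition use
$$(x+y)^2\mathbf 1(|x+y|>2u)\le4x^2\mathbf 1(|x|>u)+4y^2\mathbf 1(|y|>u).$$
Moreover, $Y'$ always has a Lebesgue density. The set of families $t=(t_a)$ with $t_a\ge0$ and $\sum t_a\le1$ is convex, and it is compact in the product of the weak-star topologies of $L_\infty(\mathbb R^n)$. The system (2.2) consists of the continuous affine constraints
$$\zeta\bigl(\mathbf E\,t_a(Y')-\mathbf P\{T(G)=a\}\bigr)\ge-\varepsilon/2,$$
indexed by $\zeta=\pm1$, $a$, $f$ and the error law. By compactness it suffices to satisfy any finite set of them. By the separation theorem it then suffices to satisfy each convex combination of finitely many of them.

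Regard the weights of such a combination as a prior. Put $S=\zeta e_a$, where $e_a$ is a coordinate vector in the space $\mathbb R^K$ indexed by the finitely many values $a$ involved. Write $h_0(x)=\max_ax_a^+$. Then
$$\max_t\mathbf E\langle S,t(Y')\rangle=\mathbf E\,h_0(\mathbf E[S\mid Y']),\qquad \mathbf E\,\zeta\mathbf 1(T(G)=a)\le\mathbf E\,h_0(\mathbf E[S\mid G]).$$
So we need to show
$$\mathbf E\,h_0(\mathbf E[S\mid G])\le\mathbf E\,h_0(\mathbf E[S\mid Y'])+\varepsilon/2. \tag{4.3}$$

Let $\gamma=\varepsilon/8$ and $q=\max(4,\lceil1/\gamma\rceil)$, and define
$$F(x)=\gamma^q+\sum_a(x_a^+)^q,\qquad h(x)=F(x)^{1/q}+\gamma|x|^2 .$$
If $\sum|x_a|\le1$, then
$$h_0(x)\le h(x)\le 2\gamma+h_0(x)^{1-1/q}\le h_0(x)+3\gamma .$$
The function $F^{1/q}$ is convex. Hölder's inequality and $\|v\|_q\le|v|$ give $\|D^jF\|\le q^jF^{1-j/q}$ for $j\le3$. By the chain rule,
$$\|D^jF^{1/q}\|\le C_qF^{(1-j)/q}\le C_q\gamma^{1-j},\qquad j=1,2,3.$$
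Hence $h$ is $c$-regular with $c$ depending only on $\varepsilon$. Now (4.2), applied to the errors of $Y'$, gives (4.3). □

In Sections 4.2–4.4 we write $\sigma,\tau$ for $\sigma',\tau'$. Thus $\sigma<1$, and the Gaussian noise has variance one.

### 4.2. Replacement of the blocks

Fix an integer $k\ge1$, and $\lambda>0$ such that
$$(2-\sigma^2)(1-9k^2\lambda)>1. \tag{4.4}$$
Split $\{1,\dots,n\}$ into consecutive blocks of bounded length. Let $f_{[b]}$ be the restriction of $f$ to block $b$. Suppose that each block carries an orthogonal projector $\Gamma_b$ which preserves constants and has diagonal entries at most $\lambda$.

Let $W^{(b)}$ consist of $f_i+\xi_i$ on the first $b$ blocks and of $f_i+Z_i$ on the others. Let $W_{-b}$ be the part of $W^{(b)}$ outside block $b$. Finally, let $\hat f_b$ be any real statistic based on $W_{-b}$.

Given $(S,f,W_{-b})$, the errors on block $b$ still satisfy (E), because the conditioning reveals only earlier errors and independent Gaussian variables. We may therefore apply Proposition 5.1 conditionally on $W_{-b}$, with $\theta=f_{[b]}-\hat f_b\mathbf 1$. This bounds $J(S\mid W^{(b-1)})-J(S\mid W^{(b)})$. Summing over $b$ yields
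$$J(S\mid f+Z)-J(S\mid f+\xi)\le C\sum_b\mathbf E\min\bigl\{1,\ |f_{[b]}-\Gamma_bf_{[b]}|^4+|f_{[b]}-\hat f_b\mathbf 1|^{2k+2}\bigr\}. \tag{4.5}$$
The constant $C$ does not depend on $n$.

**Lemma 4.2.** *Let $\kappa>3$. Uniformly over $c$-regular $h$ and admissible triples with $V(f)\le v:=16(\log n)^{-\kappa}$,*
$$J(S\mid f+Z)\le J(S\mid f+\xi)+o(1).$$

*Proof.* Choose $k$ with $(k-6)(\kappa-3)>5$, then $\lambda$ as in (4.4), and put $r=\lceil1/\lambda\rceil$. Use blocks with lengths in $[r,2r)$, and let $\Gamma_b$ be the projector onto constants. The oscillation of $f$ on block $b$ is at most $CV(f_{[b]})^{1/4}$, and $\sum_bV(f_{[b]})\le v$. So, for any choice of an index $i_b$ in each block, the right side of (4.5) is at most
$$Cv+C\sum_b\mathbf E\min\{1,|\hat f_b-f_{i_b}|^{2k+2}\}. \tag{4.6}$$

*Construction of $\hat f_b$.* We combine the median of means (Nemirovsky and Yudin, 1983) with the selection method of Lepski (1990). For large $n$, one side of block $b$ contains at least $n/3$ indices. Let $i_b$ be the endpoint of the block on that side. Let $\ell$ be the least odd integer exceeding $24\log n$, and put $m^*=\lfloor n/(3\ell)\rfloor$.

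For $m\le m^*$, split the nearest $\ell m$ observations on that side into $\ell$ consecutive groups of size $m$. Let $I_m$ be the closed interval of radius $3/\sqrt m$ around the median of the group means. Define $\hat f_b$ as the midpoint of the last nonempty set among $I_1\cap\dots\cap I_m$, $m\le m^*$.

*Its accuracy.* Condition on $(S,f)$. Given the earlier groups, the mean error in a group exceeds $2/\sqrt m$ in absolute value with probability at most $1/4$. By the Azuma–Hoeffding inequality, this happens in at least half of the groups with probability at most $e^{-\ell/8}\le n^{-3}$.

Put $o(i,t)=\max_{|j-i|\le t}|f_j-f_i|$. Let $m_i$ be the largest $m\le m^*$ with $o(i,\ell m)\le m^{-1/2}$; its existence is checked below. Outside an event of probability at most $n^{-2}$, we have $f_{i_b}\in I_m$ for all $m\le m_{i_b}$. In that case
$$|\hat f_b-f_{i_b}|\le6\,m_{i_b}^{-1/2}. \tag{4.7}$$

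*Summation.* Hölder's inequality gives
$$o(i,t)^4\le t^3\sum_{j=i-t}^{i+t-1}(f_{j+1}-f_j)^4,$$
where terms outside the sample are omitted. Hence $o(i,t)^4\le t^3v$ and $\sum_io(i,t)^4\le2t^4v$. The first bound shows that, for large $n$,
$$m_i\ge m_0:=\lfloor(\ell^3v)^{-1/5}\rfloor\asymp(\log n)^{(\kappa-3)/5}.$$
If $m_i=m<m^*$, then $o(i,\ell(m+1))^4>(m+1)^{-2}$. By the second bound, this occurs for at most $2\ell^4(m+1)^6v$ indices $i$. Therefore
$$\sum_im_i^{-k-1}\le n(m^*)^{-k-1}+C\ell^4v\,m_0^{6-k}\le o(1)+C(\log n)^{1-(k-6)(\kappa-3)/5}\to0 .$$
Together with (4.7), this shows that (4.6) tends to zero. □

### 4.3. Proof of Theorem 3.1

We may assume $\kappa\le4$, since decreasing $\kappa$ enlarges the class. By Lemma 4.1 it suffices to prove
$$J(S\mid f+Z)\le J(S\mid Y)+o(1),\qquad Y=f+\xi,$$
uniformly over admissible triples with $V(f-\Pi f)\le(\log n)^{-\kappa}$. For $p=0$ this is Lemma 4.2.

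For $p\ge1$, condition (D) allows us to choose $R=R_n$ with
$$p/R^2\to0,\qquad R^4(\log n)^4\sum_i\pi_{ii}^2\to0 .$$
Consider the two blurred trends
$$U=\Pi f+R\,\Pi Z',\qquad \hat U=\Pi Y+R\,\Pi Z'.$$
Given $(S,f,\xi)$, their laws differ in total variation by at most $|\Pi\xi|/R$. The errors are uncorrelated, so $\mathbf E|\Pi\xi|^2\le p$. Also, $\hat U$ is a randomized function of $Y$. By (4.1),
$$J(S\mid Y,U)\le J(S\mid Y,\hat U)+C\sqrt p/R=J(S\mid Y)+o(1). \tag{4.8}$$

Put $g=f-U=(f-\Pi f)-R\,\Pi Z'$. The functional $V^{1/4}$ is a seminorm, and $V(x)\le16\sum x_i^4$. Markov's inequality gives
$$\mathbf P\{V(g)>16(\log n)^{-\kappa}\}\le48R^4(\log n)^{\kappa}\sum_i\pi_{ii}^2\to0 .$$
Let $g'=0$ on this event and $g'=g$ elsewhere. Conditionally on $U$, the triple $(S,g',\xi)$ satisfies the assumptions of Lemma 4.2. Using that lemma and (4.1), we obtain
$$\begin{aligned}J(S\mid f+Z)&\le J(S\mid g+Z,U)\le J(S\mid g'+Z,U)+o(1)\\&\le J(S\mid g'+\xi,U)+o(1)\le J(S\mid Y,U)+o(1).\end{aligned}$$
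Now (4.8) completes the proof. □

### 4.4. Proofs of Theorems 3.3 and 3.5

*Theorem 3.3.* Fix $0<\gamma<\min\{1/4,\min(s,1)/(2d)\}$. Choose $k$ with $(2k+2)\gamma>1$, and then $\lambda$ as in (4.4). Partition the grid into boxes with between $r$ and $2r$ points on each side. The errors in (2.2) are independent, so we may first renumber the observations to make these boxes consecutive blocks.

Let $\Gamma_b$ be the projector onto polynomials of degree less than $s$ in each variable. It is a tensor product of univariate projectors. Their diagonal entries are $O(1/r)$, because the normalized Gram matrix of the monomials on an equidistant grid in $[0,1]$ converges to a positive definite matrix. Fix $r$ so large that the diagonal entries of $\Gamma_b$ are at most $\lambda$. Taylor's formula gives $|f_{[b]}-\Gamma_bf_{[b]}|\le Cn^{-s/d}$.

Take $\ell$ as in Lemma 4.2. Let $\hat f_b$ be the median of $\ell$ group means, formed from the $\ell\lfloor\sqrt n/\ell\rfloor$ nearest grid points outside the box, grouped in the order of their indices. These points lie within distance $Cn^{-1/(2d)}$ of the box. The argument of Lemma 4.2 gives $|f_{[b]}-\hat f_b\mathbf 1|\le Cn^{-\gamma}$ with probability at least $1-n^{-3}$. The right side of (4.5) is therefore
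$$O\bigl(n^{1-4s/d}+n^{1-(2k+2)\gamma}+n^{-2}\bigr)=o(1),$$
and Lemma 4.1 applies. □

*Theorem 3.5.* Replace one observation at a time, with no centering. We use the notation of the Appendix with $r=k=1$, so that $A=B$. Let $\tilde Y$ be a sign with conditional mean $\theta$, where $|\theta|\le\delta\le1/2$. Then
$$\mathbf P(\tilde Y=y)=\frac{1+y\,\mathbf E\theta}{2},\qquad \mathbf E[S\mid\tilde Y=y]=\bar S+\frac{\mu_1y}{1+y\,\mathbf E\theta}.$$
Taylor's formula gives $J(S\mid\tilde Y)\le h(\bar S)+(1/2+C\delta)A^2$. Since $\sigma<1$, Lemma 5.2 shows that this is at most $J(S\mid\theta+\xi)$ for small $\delta$. Thus no replacement decreases $J$, and (4.2) holds for every $n$. □

### 4.5. Proof of Theorem 3.2

We first check that $\hat\sigma/\sigma\to1$ in probability, uniformly. Take $\sigma=1$, and let $\Delta$ be the difference operator. Then
$$|\Delta(f-\Pi f)|^2\le\sqrt{nV(f-\Pi f)}\le\sqrt n,\qquad \mathbf E|\Delta\Pi\xi|^2\le4p .$$
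Here $p=o(n)$, by (D) and the inequality $\sum\pi_{ii}^2\ge p^2/n$. Orthogonality of martingale differences gives $\mathbf E(\sum\xi_i\xi_{i+1})^2\le n$. After truncation at $u$, it also gives
$$\mathbf E\Bigl|n^{-1}\sum\xi_i^2-1\Bigr|\le u^2n^{-1/2}+2\tau_u .$$
These bounds prove the consistency.

Put $\eta=\varepsilon/6$ in (2.3). For each $t\in\{e^{j\eta}:j\in\mathbb Z\}$, let $\phi_t^*$ be an $\eta$-twin of $\phi_{(1+\eta)t}$, given by Theorem 3.1 at the noise level $t$. Define $\phi^*=\phi^*_{\sigma_+(\hat\sigma)}$. We have
$$\mathbf P\{\sigma_+(\hat\sigma)\ne\sigma_+(\sigma)\}\le\mathbf E\min\{1,\eta^{-1}|\log(\hat\sigma/\sigma)|\}\to0 .$$
The variable $t=\sigma_+(\sigma)$ is independent of the data and lies in $[\sigma,e^{2\eta}\sigma]$. For such $t$,
$$\mathcal P_n(\sigma,\tau)\subset\mathcal P_n(t,\tau),\qquad\mathcal F_n(\kappa,\sigma)\subset\mathcal F_n(\kappa,t),\qquad\sigma\le(1+\eta)t\le(1+\varepsilon)\sigma .$$
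It remains to apply (2.1) conditionally on $t$. □

### 4.6. Proof of Theorem 3.4

*(i)* For $t=2\sinh y\in[0,1]$, consider the two laws on the points $t/2\pm\cosh y$ that have means $0$ and $t$. Both have variance $1$, and the corresponding errors are bounded by $2$. Their Kullback–Leibler divergence is
$$\mathcal K(t)=2y\tanh y<2\sinh^2y=t^2/2\qquad(t>0).$$
Fix $a\in(0,1]$ with $a^{10}\le c_0$. Then $I:=\int_0^1\mathcal K(au)\,du<a^2/6$. Choose $b$ and $\varepsilon_0>0$ so that
$$bI<1<(1+\varepsilon_0)^2<ba^2/6 .$$

Let $m=2\lfloor(b/2)\log n\rfloor$ and $t_j=2a\min(j,m-j)/m$ for $j=1,\dots,m$. Take $N=\lfloor n/m\rfloor$ disjoint windows of length $m$. Let $f^{(l)}$ equal $(t_j)$ on window $l$ and zero elsewhere, and put $\mathcal F_1=\{f^{(1)},\dots,f^{(N)}\}$. For large $n$,
$$V(f^{(l)})\le16a^4m^{-3}\le c_0(\log n)^{-3},\qquad|f^{(l)}|^2\sim(ba^2/3)\log n .$$
In Gaussian noise of level at most $1+\varepsilon_0$, reject when
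$$\max_l\ \langle Y,f^{(l)}\rangle/|f^{(l)}|>(1+\varepsilon_0)\sqrt{2\log n}.$$
Both error probabilities of this test tend to zero.

Now generate independent observations as follows. At position $j$ of a window, use the two-point law with parameter $t_j$, taking the mean $t_j$ in the window carrying the signal and the mean $0$ otherwise. Outside the windows use symmetric signs. Let $\Lambda_l$ be the likelihood ratio of alternative $l$ to the null.

Under alternative $l$, $\log\Lambda_l$ has mean $(bI+o(1))\log n$ and variance $O(\log n)$. Fix $\gamma\in(bI,1)$. Then $\Lambda_l\le n^\gamma$ with probability tending to one under that alternative. Under the null the $\Lambda_l$ are i.i.d., so
$$N^{-1}\sum_l\Lambda_l\mathbf 1(\Lambda_l\le n^\gamma)$$
has mean tending to $1$ and variance at most $n^\gamma/N\to0$. Hence $N^{-1}\sum_l\Lambda_l\to1$ in $L_1$. The uniform mixture of the alternatives is thus asymptotically indistinguishable from the null.

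*(ii)* By placing disjoint smooth bumps at the grid points, we see that $\mathcal H_d(s,C_0)$ contains functions with $f_i=\delta u_i$ for all signs $u_i$. Here $\delta=c_1n^{-s/d}$ with some $c_1>0$.

Let $s=d/4$, and let the $u_i$ be independent symmetric signs. Under these alternatives take i.i.d. symmetric errors $\xi_i=\pm1/2$. Under $f=0$ take the i.i.d. errors $\delta u_i+\xi_i$. Both error laws are admitted for large $n$, and the mixture of the alternatives equals the null distribution exactly.

On the other hand, in Gaussian noise of level $\nu\in[1,2]$ the test $\mathbf 1(|Y|^2>n\nu^2)$ has limiting level $1/2$. Its limiting power at each alternative is
$$\Phi\bigl(c_1^2/(\sqrt2\nu^2)\bigr)\ge\Phi\bigl(c_1^2/(4\sqrt2)\bigr)>1/2 .$$
For small $\varepsilon$ and large $n$ this test has no $\varepsilon$-twin.

*(iii)* Use the same random functions. Now $n\delta/\sqrt n\to\infty$. Given $u$, let the $Y_i$ be independent, equal to $\pm2$ with probabilities $1/8\pm f_i/4$ and to $0$ otherwise. Then $Y_i$ has conditional mean $f_i$ and second moment $1$.

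Given $Y$ and $M_n(Y)$, the signs $u_i$ are independent with means $\delta Y_i$. Therefore
$$\sum_iu_i\operatorname{sign}(M_n(Y)_i)\le\delta\sum_i|Y_i|+O_P(\sqrt n)=n\delta\,(1/2+o_P(1)).$$
For Gaussian data,
$$\sum_iu_i\operatorname{sign}(f_i+\nu Z_i)=n\delta\,\bigl(\nu^{-1}\sqrt{2/\pi}+o_P(1)\bigr).$$
Since $\nu^{-1}\sqrt{2/\pi}>1/2$, the laws of $(u,M_n(Y))$ and $(u,f+\nu Z)$ are asymptotically singular. This proves the claim. □

## 5. Appendix

Here we compare Gaussian and arbitrary errors on a block of fixed length $r$. The information in a Gaussian block is described by mixed moments of the signal. With unknown errors we use only products of distinct observations, which are unbiased whatever the error law. We show that these products lose little when the signal is close to a subspace with small leverages.

The loss is compared with the information in the block itself, and it is absorbed by the gap between $\sigma$ and $1$. This is why it does not accumulate over the blocks. The conditional use of such an inequality in Section 4.2 follows the tensorization argument for less noisy channels, see Polyanskiy and Wu (2017).

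**Proposition 5.1.** *Let $\sigma<1$, and let $k$ and $\lambda$ satisfy (4.4). Let $\Gamma$ be an orthogonal projector in $\mathbb R^r$ with diagonal entries at most $\lambda$. For every $c$-regular $h$ and every $(\sigma,\tau)$-admissible triple $(S,\theta,\xi)$ with $\theta,\xi\in\mathbb R^r$,*
$$J(S\mid\theta+Z)\le J(S\mid\theta+\xi)+C\,\mathbf E\min\{1,\ |\theta-\Gamma\theta|^4+|\theta|^{2k+2}\},$$
*where $C$ depends only on $c,\sigma,\tau,k,\lambda,r$.*

In the three lemmas below we assume $|\theta|\le\delta\le1$. Constants do not depend on $\delta$. Put
$$\bar S=\mathbf ES,\qquad H=\nabla^2h(\bar S),\qquad|x|_H^2=\langle Hx,x\rangle,\qquad\mu_\alpha=\mathbf E(S-\bar S)\theta^\alpha ,$$
where $\alpha$ is a multi-index of length $r$ and order $|\alpha|=\sum\alpha_i$. Define
$$A^2=\sum_{1\le|\alpha|\le k}\frac{|\mu_\alpha|_H^2}{\alpha!},\qquad B^2=\sum_{\substack{1\le|\alpha|\le k\\ \alpha\in\{0,1\}^r}}|\mu_\alpha|_H^2,\qquad\rho=\mathbf E|\theta|^{k+1}.$$
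Note that $B\le A$ and $A+\rho\le C\delta$.

### 5.1. An upper bound for Gaussian errors

**Lemma 5.1.** $\ J(S\mid\theta+Z)\le h(\bar S)+(1/2+C\delta)A^2+C\rho^2$.

*Proof.* Integrals are taken with respect to the standard normal law on $\mathbb R^r$. Let
$$\Lambda_\theta(z)=e^{\langle\theta,z\rangle-|\theta|^2/2},\qquad\Lambda(z)=\mathbf E\Lambda_\theta(z),\qquad N(z)=\mathbf E(S-\bar S)\Lambda_\theta(z).$$
The observation has density $\Lambda$, and the posterior mean of $S$ is $\bar S+N/\Lambda$. Since $\int N=0$, Taylor's formula gives
$$J(S\mid\theta+Z)\le h(\bar S)+\frac12\int\frac{|N|_H^2}{\Lambda}+C\int\frac{|N|^3}{\Lambda^2}. \tag{5.1}$$

In terms of Hermite polynomials, $\Lambda_\theta=\sum_\alpha\theta^\alpha\mathrm{He}_\alpha/\alpha!$. The remainder after degree $k$ is at most $C|\theta|^{k+1}e^{2|z|}$. This follows from Cauchy's estimate on the circle $|t|=2$ for the function $t\mapsto\exp(t\langle w,z\rangle-t^2/2)$ with $|w|=1$. Thus $N=N_0+N_1$, where
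$$N_0=\sum_{1\le|\alpha|\le k}\mu_\alpha\frac{\mathrm{He}_\alpha}{\alpha!},\qquad|N_0(z)|\le CAe^{2|z|},\qquad|N_1(z)|\le C\rho e^{2|z|}.$$
By orthogonality, $\int|N|_H^2\le A^2+C\rho^2$. Moreover,
$$1/\Lambda(z)\le e^{\delta(|z|+1)}\le1+\delta e^{|z|+1}.$$
The two integral terms in (5.1) therefore sum to at most
$$A^2/2+C\rho^2+C\delta(A+\rho)^2+C(A+\rho)^3 .$$
It remains to use $A+\rho\le C\delta$. □

### 5.2. A lower bound for arbitrary errors

**Lemma 5.2.** $\ J(S\mid\theta+\xi)\ge h(\bar S)+(1-\sigma^2/2-o_\delta(1))B^2$, *where $o_\delta(1)\to0$ as $\delta\to0$, uniformly over $h$ and the admissible triples.*

*Proof.* Put $Y=\theta+\xi$ and $Q=\sum\mu_\alpha Y^\alpha$, with the same range of summation as in $B^2$. For these $\alpha$, successive conditioning gives $\mathbf E[Y^\alpha\mid S,\theta]=\theta^\alpha$. Hence
$$\mathbf E\langle HQ,S-\bar S\rangle=B^2. \tag{5.2}$$

Let $x,y$ be vectors determined by $Y_1,\dots,Y_{i-1}$. Given these observations and $(S,\theta)$, the conditional expectation of $|x+Y_iy|_H^2$ is at most
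$$|x+\theta_iy|_H^2+\sigma^2|y|_H^2\le(1+\delta)|x|_H^2+(\sigma^2+2\delta)|y|_H^2 .$$
Apply this for $i=r,\dots,1$. Since $Q$ has no constant term, we get, for $\sigma^2+2\delta\le1$,
$$\mathbf E|Q|_H^2\le(1+\delta)^r(\sigma^2+2\delta)B^2. \tag{5.3}$$

Next, $|Q|\le CBW$ with $W=\prod_i(2+|\xi_i|)$, and $B\le C\delta$. For an integer $u\ge2$, split according to whether $\max_i|\xi_i|\le u$. Successive conditioning and (E) give
$$\mathbf E\,W^2\min(1,C\delta W)\le C\delta(2+u)^{3r}+4r\,9^{r-1}\tau_u .$$
Choosing $u$ large and then $\delta$ small, we conclude that
$$\mathbf E|Q|^2\min(1,|Q|)\le o_\delta(1)B^2. \tag{5.4}$$

Let $h^*$ be the convex conjugate of $h$. Its Hessian is $(\nabla^2h)^{-1}\circ(\nabla h)^{-1}$, which is bounded and Lipschitz with constants depending only on $c$. Expanding at $\nabla h(\bar S)$ gives
$$h^*(\nabla h(\bar S)+HQ)\le\langle\nabla h(\bar S)+HQ,\bar S\rangle-h(\bar S)+\tfrac12|Q|_H^2+C|Q|^2\min(1,|Q|).$$
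Use the inequality $h(x)\ge\langle w,x\rangle-h^*(w)$ with $x=\mathbf E[S\mid Y]$ and $w=\nabla h(\bar S)+HQ$. Taking expectations yields
$$J(S\mid Y)\ge h(\bar S)+\mathbf E\langle HQ,S-\bar S\rangle-\tfrac12\mathbf E|Q|_H^2-C\,\mathbf E|Q|^2\min(1,|Q|).$$
The lemma follows from (5.2)–(5.4). □

### 5.3. The diagonal terms

**Lemma 5.3.** $\ A^2-B^2\le9k^2\lambda A^2+C\,\mathbf E|\theta-\Gamma\theta|^4$.

*Proof.* Let $S'$ be one coordinate of $H^{1/2}(S-\bar S)$, and put $M_j=\mathbf E\,S'\theta^{\otimes j}$. Write $\|\cdot\|^2$ for the sum of the squared entries of a tensor. The contribution of $S'$ to $A^2$ is $\sum_{j=1}^k\|M_j\|^2/j!$. Its contribution to $A^2-B^2$ is the same sum restricted to entries with a repeated index.

Fix $j\ge2$ and the last $j-2$ indices of $M_j$. Let $M$ be the resulting $r\times r$ matrix, and put $w=\theta-\Gamma\theta$. The identity
$$\theta_i^2=2\theta_i(\Gamma\theta)_i-(\Gamma\theta)_i^2+w_i^2$$
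gives
$$M_{ii}=2(M\Gamma)_{ii}-(\Gamma M\Gamma)_{ii}+R_i,\qquad R_i=\mathbf E\,S'w_i^2\theta_{i_3}\cdots\theta_{i_j}.$$
Every column of $\Gamma$ has squared length at most $\lambda$. By the Cauchy–Schwarz inequality, the diagonals of $M\Gamma$ and of $\Gamma M\Gamma$ each have squared length at most $\lambda\|M\|^2$. Thus
$$\sum_iM_{ii}^2\le18\lambda\|M\|^2+2\sum_iR_i^2 .$$
By Jensen's inequality and $|\theta|\le1$, the sum of $R_i^2$ over $i,i_3,\dots,i_j$ is at most $\mathbf E\,S'^2|w|^4$.

The tensor $M_j$ is symmetric, and there are $\binom j2\le k^2/2$ choices for the pair of equal indices. So the squared entries of $M_j$ with a repeated index sum to at most
$$9k^2\lambda\|M_j\|^2+k^2\,\mathbf E\,S'^2|w|^4 .$$
Divide by $j!$, and sum over $j$ and over the coordinates $S'$, using $|S-\bar S|_H^2\le4c$. □

*Proof of Proposition 5.1.* Suppose first that $|\theta|\le\delta$, with $\delta$ small. The three lemmas show that $J(S\mid\theta+Z)-J(S\mid\theta+\xi)$ is at most
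$$\Bigl[\tfrac12-\bigl(1-\tfrac{\sigma^2}2\bigr)(1-9k^2\lambda)+o_\delta(1)\Bigr]A^2+C\,\mathbf E|\theta-\Gamma\theta|^4+C\rho^2 .$$
By (4.4), we can fix $\delta$ so that the bracket is negative. Since $\rho^2\le\mathbf E|\theta|^{2k+2}$ and $|\theta-\Gamma\theta|^4+|\theta|^{2k+2}\le2$, this proves the assertion in this case.

In general, apply this case to $\theta\mathbf 1(|\theta|\le\delta)$. The triple remains admissible. By (4.1), each of the two values of $J$ changes by at most
$$C\,\mathbf P(|\theta|>\delta)\le C\delta^{-2k-2}\,\mathbf E\min\{1,|\theta|^{2k+2}\}.$$
This completes the proof. □
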